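# On the Number of Language Pairs Needed for Universal Machine Translation under Domain Mismatch

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhao, Hu and Risteski (2020) showed that aligned corpora for a linear number of language pairs suffice to translate among $K$ languages. They assume that the encoders lie in a group $\mathcal F$ and that all corpora share one distribution over meanings. We ask what happens when a fraction $\eta$ of each corpus comes from a domain specific to its language pair.

A spanning tree of $K-1$ corpora always gives error at most $\eta$ on every pair. We construct a group with $\log|\mathcal F|=O(\log^3K)$ for which almost no improvement is possible until the very last pair is aligned. With $\binom K2-1$ corpora, every deterministic learner has worst-case error at least $(1-1/K)\eta$ on some pair. This holds with unlimited noiseless data, adaptively chosen pairs, and free access to the unaligned text of every corpus. Randomized learners also need quadratically many pairs.

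Conversely, the obstruction requires $\log|\mathcal F|=\Omega(\log K)$. For commuting encoders, $(K-1)\log_2|\mathcal F|$ pairs give zero error, and for linear encoders in dimension $d$, so do $(K-1)d$ pairs. Both counts are sharp.

## 1 Introduction

A universal machine translation system is trained on some language pairs and expected to serve all of them (Johnson et al., 2017). Zhao, Hu and Risteski (2020) proved two results about such systems. The first allows each pair its own distribution of sentences, and shows that language-invariant representations then force translation errors. The second introduces a generative model in which each language is the image of a semantic space under a bijection from a group $\mathcal F$. In that model any connected graph of aligned corpora suffices, and the corpus size is governed by the logarithm of the covering number of $\mathcal F$.

The second result makes two separate assumptions. One is about languages: they share a semantic space. The other is about corpora: they all discuss the same things with the same frequencies. The latter often fails, since text from different communities covers different subjects (Shen et al., 2019). One might expect the former to be enough, because the whole system is described by $K$ group elements whatever the corpora discuss. This leads to two questions:

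1. *Does a shared semantic space with a small group of encoders still save language pairs when the domains differ?*
2. *If not, what additional structure restores the saving?*

The answer to the first question is that it may not save even one pair. The formal statements are Theorem 3.1, Corollary 3.2 and Proposition 4.1.

**Theorem 1.1 (Impossibility, Informal).** *There is a group of encoders of complexity $O(\log^3K)$ with the following property. If a fraction $\eta$ of each corpus may be specific to its pair, then the best worst-pair error of a deterministic learner using $Q$ corpora lies in $[(1-1/K)\eta,\ \eta]$ for all $K-1\le Q<\binom K2$. It is zero at $Q=\binom K2$.*

It is easy to make all pairs necessary with a group of complexity $\Theta(K)$, since the encoders then have room for an independent bit per pair. In Theorem 1.1, all the encoders together are described by only $O(K\log^3K)$ bits.

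For the second question, we give several sufficient conditions, stated formally in Theorem 4.1.

**Theorem 1.2 (Pair complexity, Informal).** *Under arbitrary domain mismatch, $O(K\log|\mathcal F|)$ pairs give exact translation if the encoders commute or the distributions over meanings are known. For linear encoders in dimension $d$, $O(Kd)$ pairs suffice. For any finite group, $O(K|\mathcal F|)$ pairs suffice.*

**Notation and Setup.** Languages are indexed by $[K]=\{0,\dots,K-1\}$. Sentences and meanings are elements of a set $\mathcal Z$, and $\mathcal F$ is a group of bijections of $\mathcal Z$. All distributions are discrete. We call $\log|\mathcal F|$ the *complexity* of $\mathcal F$; it bounds the log covering number at every radius.

An *instance* consists of encoders $\mathbf E_a\in\mathcal F$ for $a\in[K]$, and a distribution $\mu_{ab}=\mu_{ba}$ over meanings for every pair $a\ne b$. The *corpus* $P_{ab}$ is the distribution of

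$$(x,y)=(\mathbf E_a^{-1}z,\ \mathbf E_b^{-1}z),\qquad z\sim\mu_{ab}.$$

The instance has *mismatch at most $\eta$* if some distribution $\mu$ satisfies $\mu_{ab}\ge(1-\eta)\mu$ pointwise for all pairs. The case $\eta=0$ is the generative model of Zhao et al. The case $\eta=1$ places no restriction on the domains.

A *learner* knows $\mathcal F$, $\eta$, and both marginals of every $P_{ab}$, so unaligned text is free. It may *query* a pair $\{a,b\}$ and receive the entire joint distribution $P_{ab}$. Queries may depend on earlier answers. It then outputs arbitrary maps $f_{a\to b}:\mathcal Z\to\mathcal Z$, and its error is

$$\mathrm{Err}=\max_{a\ne b}\mathrm{Err}_{a\to b},\qquad \mathrm{Err}_{a\to b}=\Pr_{(x,y)\sim P_{ab}}\big(f_{a\to b}(x)\ne y\big).$$

Such a learner can simulate any method that uses a fixed translation graph and finite samples, so our lower bounds cover those methods too.

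## 2 Related Work

**Multilingual Machine Translation.** The closest work is Zhao et al. (2020). We take pair-dependent distributions from their Section 3, and the group of encoders and the all-pairs objective from their Section 4. Their lower bound concerns the cost of invariance, and a learner can avoid it by giving up invariance. Ours concerns the information in the corpora and applies to every architecture. It does not contradict their positive theorem, but shows how far the assumption of a common distribution can be relaxed.

**Learning Group Elements and Choosing Queries.** Li (2026) studies learning a single group element from its action, which corresponds to $K=2$. The learning dimensions there are governed by pointwise stabilizers, and for a finite group they are at most $\log_2|\mathcal F|$. Our result shows that the analogous bound of $O(K\log|\mathcal F|)$ pairs is false. The last step of our lower bound uses many alternatives that each differ from a reference in one query. This is the standard argument behind the star number in active learning (Hanneke and Yang, 2015). Our upper bounds use the disagreement rule of Cohn, Atlas and Ladner (1994).

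**Non-Redundant Constraints.** A constraint system is *non-redundant* if no constraint follows from the others (Bessiere et al., 2020). This notion governs sparsification (Brakensiek and Guruswami, 2025; Brakensiek et al., 2025). Dimension and subgroup-chain arguments give linear upper bounds in that literature (Chen et al., 2020; Lagerkvist and Wahlström, 2020), and Section 4 adapts them. Khanna, Putterman and Sudan (2025) obtain quadratic non-redundancy from a four-variable commutator equation over a non-abelian group. Our constraints have the more restricted form $g_b^{-1}g_a\in H_{ab}$ for subgroups $H_{ab}$. Their non-redundancy is linear in $K$ for any fixed finite group, so the issue is the dependence on the group. We know of no earlier example with more than $K\,\mathrm{polylog}|\mathcal F|$ non-redundant constraints of this form.

## 3 An Impossibility Theorem

We will construct a reference collection of corpora and, for every pair, alternative instances that change the alignment of that pair and nothing else observable.

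Changing one encoder at a time cannot achieve this. Suppose that each of $k$ corpora involving language $a$ can be altered separately by changing only $\mathbf E_a$. Intersecting the pointwise stabilizers of their domains one at a time gives $k$ strict inclusions of subgroups, so $k\le\log_2|\mathcal F|$. Our alternatives instead change many encoders at once, in such a way that the changes cancel on all pairs but one.

We first do this for pairs running between two families of languages, and then pass to arbitrary graphs.

### 3.1 Translation between Two Families

Fix $c\ge1$ and a prime $q$ with $2^c<q<2^{c+1}$, which exists by Bertrand's postulate. The left and right families are each indexed by $I=\{0,\dots,2^c-1\}$. We regard $I$ as a subset of the field $\mathbb F_q$. Note that $i+1\ne0$ in $\mathbb F_q$ for every $i\in I$.

For $r\in[c]$, let $\pi_r(i)=\lfloor i/2^r\rfloor$, and let $\pi'_r(i)$ be $\pi_r(i)$ with its last binary digit flipped. Define

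$$\sigma_r(i,u)=\pi_r(i)-\pi'_r(u)\in\mathbb F_q .$$

The first lemma is the familiar partition of the complement of a point into dyadic intervals.

**Lemma 3.1.** *If $i\ne u$, then $\sigma_r(i,u)=0$ for exactly one $r\in[c]$. If $i=u$, this holds for no $r$.*

*Proof.* Both terms of $\sigma_r(i,u)$ lie in $I$, so it vanishes exactly when they are equal as integers. This happens exactly when bit $r$ is the most significant bit in which $i$ and $u$ differ. ∎

Let $N=2c+1$ and $U=(\mathbb F_q^2)^{\otimes N}$. Let $\Gamma\le GL(U)$ be the group of maps that apply an invertible $2\times2$ matrix to each tensor factor and then permute the factors. Then

$$\log_2|\Gamma|\le 4N\log_2q+\log_2N!=O(c^2).\tag{1}$$

To each $j\in I$ associate the nonzero pure tensor

$$R(j)=(1,0)\otimes(1,j)^{\otimes c}\otimes\bigotimes_{r\in[c]}\big(1,\pi_r(j)\big).$$

The next lemma is the main step. It singles out any chosen cell $(u,v)$, although $R$ does not depend on that choice.

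**Lemma 3.2.** *Fix $u,v\in I$. There are scalars $\lambda(i,j)\in\mathbb F_q^*$ with the following property. For every $\theta\in\mathbb F_q^*$ there are elements $\alpha_i^\theta,\beta_j^\theta\in\Gamma$ such that, for all $i,j\in I$,*

$$\alpha_i^\theta R(j)=\lambda(i,j)\ \theta^{\mathbb 1[(i,j)=(u,v)]}\ \beta_j^\theta R(i).\tag{2}$$

*Proof.* Write $s=i-u$ and $t=j-v$. Define vectors in $\mathbb F_q^2$ by

$$A(i,j)=\begin{cases}(s+\theta t,\ st)&i\ne u,\\(\theta,\ 0)&i=u,\end{cases}\qquad B(i,j)=\begin{cases}(s+\theta t,\ st)&j\ne v,\\(1,\ 0)&j=v,\end{cases}$$

$$X_r(i,j)=\big(1,\ \sigma_r(i,u)(j+1)\big),\qquad Y_r(i,j)=\big(1,\ \sigma_r(j,v)(i+1)\big).$$

Put $C(i,j)=\bigotimes_{r\in[c]}X_r(i,j)\otimes\bigotimes_{r\in[c]}Y_r(i,j)$. We will show that the two sides of (2) both equal $A(i,j)\otimes C(i,j)$.

*Step 1: comparing $A$ and $B$.* Define $\lambda$ by the following table.

| Case | $A(i,j)$ | $B(i,j)$ | $\lambda(i,j)$ |
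|---|---|---|---|
| $i\ne u,\ j\ne v$ | $(s+\theta t,st)$ | $(s+\theta t,st)$ | $1$ |
| $i=u,\ j\ne v$ | $(\theta,0)$ | $(\theta t,0)$ | $1/t$ |
| $i\ne u,\ j=v$ | $(s,0)$ | $(1,0)$ | $s$ |
| $i=u,\ j=v$ | $(\theta,0)$ | $(1,0)$ | $1$ |

The last column is nonzero and does not involve $\theta$. In every case,

$$A(i,j)=\lambda(i,j)\,\theta^{\mathbb 1[(i,j)=(u,v)]}B(i,j).\tag{3}$$

*Step 2: constructing $\alpha_i^\theta$.* For a function $p:I\to\mathbb F_q$, say that $w:I\to\mathbb F_q^2$ has *shape $p$* if there is a single $M\in GL_2(\mathbb F_q)$ with $w(j)=M(1,p(j))^{\top}$ for all $j$. Shape $p$ is the same as shape $\gamma p+\gamma'$ for any constants $\gamma\ne0$ and $\gamma'$. A nonzero constant vector has shape $0$.

Fix $i$, and view each factor of $A\otimes C$ as a function of $j$.

- If $i\ne u$, then $A(i,j)=\begin{pmatrix}s&\theta\\0&s\end{pmatrix}\begin{pmatrix}1\\ j-v\end{pmatrix}$. The determinant is $s^2\ne0$, so $A$ has shape $\mathrm{id}$. If $i=u$, it has shape $0$.
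- $X_r$ has shape $\mathrm{id}$ if $\sigma_r(i,u)\ne0$, and shape $0$ otherwise.
- $Y_r$ has shape $\pi_r$, because $i+1\neq0$.

By Lemma 3.1, exactly one of the $c+1$ factors $A,X_0,\dots,X_{c-1}$ has shape $0$. It is $A$ when $i=u$, and one of the $X_r$ otherwise. The other $c$ have shape $\mathrm{id}$.

Up to order, these are the shapes of the factors of $R(j)$. Permuting those factors and applying the corresponding matrices gives $\alpha_i^\theta\in\Gamma$, independent of $j$, with

$$\alpha_i^\theta R(j)=A(i,j)\otimes C(i,j)\quad\text{for all }j.\tag{4}$$

*Step 3: constructing $\beta_j^\theta$.* Fix $j$, and view each factor of $B\otimes C$ as a function of $i$.

- If $j\ne v$, then $B(i,j)=\begin{pmatrix}\theta t&1\\0&t\end{pmatrix}\begin{pmatrix}1\\ i-u\end{pmatrix}$. The determinant is $\theta t^2\ne0$, so $B$ has shape $\mathrm{id}$. If $j=v$, it has shape $0$.
- $Y_r$ has shape $\mathrm{id}$ if $\sigma_r(j,v)\ne0$, and shape $0$ otherwise.
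- $X_r$ has shape $\pi_r$, because $j+1\ne0$.

By Lemma 3.1 again, these are the shapes of the factors of $R(i)$, up to order. Hence some $\beta_j^\theta\in\Gamma$ satisfies

$$\beta_j^\theta R(i)=B(i,j)\otimes C(i,j)\quad\text{for all }i.\tag{5}$$

Combining (3), (4) and (5) proves (2). ∎

We now remove $\lambda$ by taking two copies and keeping only their relative scale. Let $\mathcal Z_0$ be the set of pairs of nonzero pure tensors in $U$, modulo multiplication of both by the same nonzero scalar. Write $[x:y]$ for the class of $(x,y)$. The group $\Gamma\times\Gamma$ acts on $\mathcal Z_0$ componentwise. Define sentences

$$S(j,\omega)=[R(j):\omega R(j)],\qquad j\in I,\ \omega\in\mathbb F_q^*.$$

For each fixed $j$, these $q-1$ sentences are distinct.

**Corollary 3.1.** *Fix $u,v\in I$ and $\theta\in\mathbb F_q^*$. Put $\mathsf A_i^\theta=(\alpha_i^1,\alpha_i^\theta)$ and $\mathsf B_j^\theta=(\beta_j^1,\beta_j^\theta)$. Then for all $i,j\in I$ and $\omega\in\mathbb F_q^*$,*

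$$\mathsf A_i^\theta\,S(j,\omega)=\mathsf B_j^\theta\,S\big(i,\ \theta^{\mathbb 1[(i,j)=(u,v)]}\omega\big).$$

*Proof.* Apply (2) with parameter $1$ in the first component and parameter $\theta$ in the second. Both components acquire the same factor $\lambda(i,j)$, which cancels in $\mathcal Z_0$. ∎

**Remark.** Step 1 uses a classical feature of blowing up a point. The vector $(s+\theta t,st)$ vanishes only at $(u,v)$, and dividing out that zero along the row and along the column gives two different values there. On its own this does not produce encoders in a small group, because row $u$ has a different shape from the other rows. The factors $X_r$ repair this by giving every other row exactly one constant factor as well. The factors $Y_r$ do the same for columns. Dyadic intervals allow each repair to be made with $c$ factors whose shapes, as seen from the opposite family, do not depend on $(u,v)$.

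### 3.2 Many-to-Many Translation

We state the lower bound for a general graph $G$, whose edges are the pairs that the learner will be forced to query.

**Theorem 3.1 (Lower bound, Many-to-Many).** *Let $G$ be a $2^\ell$-colorable graph on $[K]$ with $m\ge1$ edges, whose connected components have at most $n$ vertices each. There is a group $\mathcal F$ of permutations of a finite set, with*

$$\log|\mathcal F|=O(\ell\log^2n),$$

*such that the following hold for every $\eta\in(0,1]$.*

1. *Every deterministic learner making fewer than $m$ queries has $\mathrm{Err}\ge(1-1/n)\eta$ on some instance with mismatch at most $\eta$.*
2. *Every randomized learner making at most $Q\le m$ queries has $\mathbb E[\mathrm{Err}]\ge(1-Q/m)(1-1/n)\eta$ on some such instance.*

*Proof.* Use Section 3.1 with $c=\lceil\log_2n\rceil$, so that $q-1\ge n$.

*The group.* Let $\mathcal Z=\{*\}\sqcup([\ell]\times\mathcal Z_0)$. An element $(h_0,\dots,h_{\ell-1})$ of $(\Gamma\times\Gamma)^\ell$ fixes $*$ and maps $(k,z)$ to $(k,h_kz)$. Let $\mathcal F$ be the resulting permutation group. Its complexity is $O(\ell c^2)$ by (1).

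*The sentences.* Fix a proper coloring $\kappa:[K]\to\{0,1\}^\ell$ and a map $\iota:[K]\to I$ that is injective on each component of $G$. For each edge $e'$, fix a coordinate $k$ in which the colors of its endpoints differ. Write $e'=(a,b)$ with $\kappa_k(a)=0$ and $\kappa_k(b)=1$, and set

$$x_{e'}(\omega)=\big(k,\ S(\iota(b),\omega)\big),\qquad y_{e'}(\omega)=\big(k,\ S(\iota(a),\omega)\big).$$

These will be the pair-specific sentences of languages $a$ and $b$, respectively.

*The encoders.* We define an instance $W_{e,\theta}$ for each edge $e=(a_0,b_0)$ and each $\theta\in\mathbb F_q^*$. Take $(u,v)=(\iota(a_0),\iota(b_0))$ in Corollary 3.1. Let $\theta_a=\theta$ if $a$ is in the component of $e$, and $\theta_a=1$ otherwise. The $k$-th coordinate of $\mathbf E_a$ is

$$\mathsf A_{\iota(a)}^{\theta_a}\ \text{ if }\kappa_k(a)=0,\qquad \mathsf B_{\iota(a)}^{\theta_a}\ \text{ if }\kappa_k(a)=1.$$

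Within its component, $e$ is the only edge with index pair $(u,v)$. So Corollary 3.1 gives, for every edge $e'=(a,b)$ and every $\omega$,

$$\mathbf E_a\,x_{e'}(\omega)=\mathbf E_b\,y_{e'}\big(\theta^{\mathbb 1[e'=e]}\omega\big).\tag{6}$$

*The corpora.* If $\{a,b\}$ is not an edge, let $\mu_{ab}$ be the point mass at $*$. For an edge $e'=(a,b)$, let $\mu_{ab}$ produce $*$ with probability $1-\eta$, and otherwise $\mathbf E_ax_{e'}(\omega)$ with $\omega$ uniform in $\mathbb F_q^*$. The mismatch is at most $\eta$. By (6), the corpus of $e'$ produces $(*,*)$ with probability $1-\eta$, and otherwise

$$\big(x_{e'}(\omega),\ y_{e'}(\omega)\big)\ \text{ if }e'\ne e,\qquad \big(x_e(\omega),\ y_e(\theta\omega)\big)\ \text{ if }e'=e.$$

All the instances $W_{e,1}$ therefore have the same corpora, which we call the reference corpora. The corpora of $W_{e,\theta}$ agree with them on every pair other than $e$. On $e$, both marginals also agree, because $\theta\omega$ is uniform.

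*The error.* Run a deterministic learner on the reference corpora. Let $T$ be the set of pairs it queries, and let $f$ be its output. If $e=(a_0,b_0)$ is not in $T$, then the learner has the same run on $W_{e,\theta}$ for every $\theta$, and again outputs $f$.

For fixed $\omega$ and uniform $\theta$, the correct translation $y_e(\theta\omega)$ is uniform over $q-1$ sentences, while $f_{a_0\to b_0}(x_e(\omega))$ is fixed. Hence

$$\mathbb E_\theta\big[\mathrm{Err}_{a_0\to b_0}\big]\ge\eta\Big(1-\frac1{q-1}\Big)\ge\eta\Big(1-\frac1n\Big).\tag{7}$$

If $|T|<m$, such an edge exists, and some $\theta$ gives at least the average error. This proves the first claim.

For the second, condition on the learner's coins and choose $e$ and $\theta$ uniformly and independently. With probability at least $1-Q/m$ we have $e\notin T$, and then (7) applies. Averaging over the coins and then choosing the worst $(e,\theta)$ completes the proof. ∎

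**Corollary 3.2.** *The conclusions of Theorem 3.1 hold with either of the following sets of parameters.*

1. *$m=\binom K2$, $n=K$ and $\log|\mathcal F|=O(\log^3K)$.*
2. *$m\ge pK/4$, $n=2p$ and $\log|\mathcal F|=O(\log^2p)$, for any integer $2\le p\le K/2$.*

*Proof.* For the first, take the complete graph and $\ell=\lceil\log_2K\rceil$. For the second, take $\lfloor K/(2p)\rfloor\ge K/(4p)$ disjoint complete bipartite graphs with $p$ vertices per side, and $\ell=1$. ∎

In particular, complexity $O(\log^2K)$ already forces $\Omega(K^2)$ pairs. More generally, complexity at most $b$ can force $\Omega(\min\{K,2^{\Omega(\sqrt b)}\})$ pairs per language.

**Remark.** The example also fits the Euclidean formulation of Zhao et al. Represent each sentence by a standard basis vector of $\mathbb R^{\mathcal Z}$. Then $\mathcal F$ consists of permutation matrices, which satisfy their boundedness and Lipschitz assumption on the unit ball with $M=\rho=1$. The bounds hold unchanged for squared loss. Indeed, any fixed vector has expected squared distance at least $1-1/(q-1)$ from a uniform choice among $q-1$ basis vectors, and this is all that (7) uses. The ambient dimension is large, as Theorem 4.1 shows it must be, but the log covering number is $O(\log^3K)$.

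Nor is the group itself hard to learn. When $\eta=0$, take a star with $n_0$ aligned sentences per edge. By a union bound, with probability $1-\delta$ every consistent map in $\mathcal F$ has error at most $\ln(K|\mathcal F|/\delta)/n_0$ on its edge. Translating through the center at most doubles this error. So, without mismatch, $K-1$ corpora of polylogarithmic size give any fixed accuracy.

**How Can Fewer Pairs Suffice?** One option is to accept error $\eta$. Others are to restrict the encoders, to supply the distributions over meanings, or to ask only for small average error. We treat each of these next.

## 4 Pair Complexity under Additional Structure

### 4.1 Training Procedure and Setup

Say that a tuple $E=(E_a)\in\mathcal F^K$ *fits* the pair $\{a,b\}$ if $E_ax=E_by$ for all $(x,y)$ in the support of $P_{ab}$. The translators of $E$ are the maps $E_b^{-1}E_a$.

For the analysis, put $g_a=E_a\mathbf E_a^{-1}$. The error of $E$ on $a\to b$ is $\Pr_{z\sim\mu_{ab}}(g_az\ne g_bz)$, and $E$ fits the pair exactly when

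$$g_az=g_bz\quad\text{for all }z\in\operatorname{supp}\mu_{ab}.\tag{8}$$

Equivalently, $g_b^{-1}g_a$ lies in the pointwise stabilizer $H_{ab}$ of that support. In Section 3.2, the encoders of $W_{e,\theta}$ with $\theta\ne1$ fit every reference corpus except $e$. This gives the non-redundant system mentioned in Section 2.

**Proposition 4.1.** *If the mismatch is at most $\eta$, then every tuple that fits the edges of a spanning tree has $\mathrm{Err}\le\eta$.*

*Proof.* We may assume $\eta<1$. Then $\operatorname{supp}\mu$ is contained in every $\operatorname{supp}\mu_{ab}$. By (8) and connectivity, all the $g_a$ agree on $\operatorname{supp}\mu$. This set has mass at least $1-\eta$ under every $\mu_{ab}$. ∎

Querying every pair gives error zero, so Proposition 4.1 and Corollary 3.2 together prove Theorem 1.1.

**Training Procedure.** To reach error zero, keep the set $V$ of tuples that fit all queried pairs. Look for an ordered pair $(a,b)$ and a sentence $x$, in the support of the $a$-marginal of $P_{ab}$, that two members of $V$ translate differently into language $b$. If there is one, query $\{a,b\}$ and repeat. Otherwise output the translators of any member of $V$. We count queries only, and make no claim about running time.

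### 4.2 Main Result: Exact Translation from Few Pairs

**Theorem 4.1 (Pair complexity under domain mismatch).** *On every instance, the procedure achieves $\mathrm{Err}=0$. Its number of queries $Q$ satisfies the following bounds.*

1. *If $\mathcal F$ is finite and abelian, then $Q\le(K-1)\log_2|\mathcal F|$.*
2. *If $\mathcal Z=\Bbbk^d$ for a field $\Bbbk$ and $\mathcal F\le GL_d(\Bbbk)$, then $Q\le(K-1)d$.*
3. *If $\mathcal F$ is finite, then $Q\le(K-1)(|\mathcal F|-1)$.*
4. *Suppose $\mathcal F$ is finite and the learner is also given all the $\mu_{ab}$. If $V$ is restricted to tuples in which each $E_a$ sends the $a$-marginal of each $P_{ab}$ to $\mu_{ab}$, then $Q\le K\log_2|\mathcal F|$.*

**Remark.** By the third bound, a group that forces $\Omega(K^2)$ pairs has $|\mathcal F|=\Omega(K)$. The complexity in Corollary 3.2 is therefore optimal up to the exponent of the logarithm.

The first two bounds are sharp for deterministic learners. Let $\mathcal F$ be the group of $d\times d$ diagonal sign matrices, with $d\le\lfloor K/2\rfloor$. The complete graph on $K$ vertices contains $\lfloor K/2\rfloor$ edge-disjoint spanning trees; choose $d$ of them. On the edges of the $i$-th tree, let the meaning be the $i$-th basis vector with a uniform sign. On all other pairs let it be $0$. Delete an edge from the $i$-th tree and flip the $i$-th sign of all encoders on one side. This changes the alignment of that edge alone and preserves every marginal. So all $(K-1)d=(K-1)\log_2|\mathcal F|$ edges must be queried.

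### 4.3 Proof of the Theorem

*Proof of Theorem 4.1.* The true tuple always belongs to $V$. After a pair is queried, all members of $V$ translate it correctly, so no pair is queried twice. When the procedure stops, all members of $V$ agree with the true tuple on every domain, and the error is zero.

At each query, one of the two disagreeing tuples is wrong on the queried pair. Let $\mathcal X_t\subseteq\mathcal F^K$ be the set $V$ after $t$ queries, written in the coordinates $g$. Then

$$\mathcal X_0\supsetneq\mathcal X_1\supsetneq\dots\supsetneq\mathcal X_Q.\tag{9}$$

We bound the length of this chain in each case.

*Abelian groups.* Each condition $g_b^{-1}g_a\in H_{ab}$ defines a subgroup of $\mathcal F^K$ containing the diagonal. So every step of (9) at least halves the size, while $|\mathcal X_0|=|\mathcal F|^K$ and $|\mathcal X_Q|\ge|\mathcal F|$.

*Linear groups.* Let $\mathbf e_a$ denote the standard basis of $\Bbbk^K$. Let $L_t\subseteq\Bbbk^K\otimes\Bbbk^d$ be the span of the vectors $(\mathbf e_a-\mathbf e_b)\otimes z$, where $\{a,b\}$ is one of the first $t$ queries and $z\in\operatorname{supp}\mu_{ab}$. A tuple $g$ defines a linear map by $\mathbf e_a\otimes z\mapsto g_az$. By (8), this map vanishes on $L_t$ exactly when $g\in\mathcal X_t$. Hence (9) forces the spaces $L_t$ to increase strictly. They all lie in a common space of dimension $(K-1)d$.

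*Arbitrary finite groups.* Let $\Phi$ be the space of real functions on $\mathcal F$ with mean zero. Let $L_t\subseteq\mathbb R^K\otimes\Phi$ be the span of the vectors $(\mathbf e_a-\mathbf e_b)\otimes\varphi$, where $\{a,b\}$ is one of the first $t$ queries and $\varphi(h)$ depends only on $hz$ for some $z\in\operatorname{supp}\mu_{ab}$.

A tuple $g$ defines a functional by $\mathbf e_a\otimes\varphi\mapsto\varphi(g_a)$, which vanishes on $L_t$ if $g\in\mathcal X_t$. Conversely, suppose $g_az\ne g_bz$ for one of these pairs and points. Taking $\varphi$ to be $h\mapsto\mathbb 1[hz=g_az]$ minus its mean gives a vector of $L_t$ on which the functional equals $1$. So the $L_t$ again increase strictly, now inside a space of dimension $(K-1)(|\mathcal F|-1)$.

*Known distributions.* The restriction on $V$ says that $g_a$ preserves $\mu_{ab}$ for all $b\ne a$. Let $g,h\in\mathcal X_t$, let $\{a,b\}$ be a queried pair, and let $z\in\operatorname{supp}\mu_{ab}$. Then $h_az=h_bz$, and this point also lies in $\operatorname{supp}\mu_{ab}$. Therefore $g_ah_az=g_bh_bz$. Products also preserve the distributions, so $\mathcal X_t$ is closed under multiplication. It is thus a subgroup of the finite group $\mathcal F^K$, and each step of (9) at least halves its size. ∎

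### 4.4 Extension to Average Error

The lower bound concerns a guarantee for every pair. For average error, the Occam bound of Blumer et al. (1987) applies regardless of mismatch.

**Proposition 4.2.** *Let $\mathcal F$ be finite. Draw $Q$ ordered pairs uniformly and independently, and one aligned sentence from each. With probability at least $1-\delta$, every tuple consistent with these sentences satisfies*

$$\frac1{K(K-1)}\sum_{a\ne b}\mathrm{Err}_{a\to b}\le\frac{K\ln|\mathcal F|+\ln(1/\delta)}{Q}.$$

*Proof.* A tuple with average error above $\epsilon$ is consistent with probability at most $e^{-\epsilon Q}$. Take a union bound over the $|\mathcal F|^K$ tuples. ∎

For the group in the first part of Corollary 3.2, $O(K\log^3K)$ pairs therefore give any fixed average accuracy. With $\eta=1$, a deterministic guarantee of error below $1/2$ on every pair needs all $\binom K2$.

## 5 Discussion and Conclusion

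A shared semantic space and a small group of encoders do not by themselves reduce the number of corpora needed to translate between all pairs of languages. The linear count of Zhao et al. extends to mismatched domains at the price of error $\eta$. For some groups of polylogarithmic complexity, lowering that price by any constant factor takes quadratically many pairs, and takes every pair if the learner is deterministic. Commutativity, low-dimensional linear structure, and known distributions over meanings each remove the obstruction.

Our group is a worst-case algebraic construction, and we do not claim that it resembles natural language. It shows that a theory of zero-shot translation across domains must use more about the encoders than group structure, Lipschitz constants and covering numbers.

One quantitative gap remains. The least complexity that forces $\Omega(K^2)$ pairs lies between $\Omega(\log K)$ and $O(\log^2K)$, and the least that forces every pair lies between $\Omega(\log K)$ and $O(\log^3K)$. We do not know whether a group of order polynomial in $K$ can do either.
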